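# Minimax Rates for Large Sparse Volatility Matrices When Asynchronous Trading Times Anticipate Prices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Large sparse volatility matrices are usually estimated by treating each pair of assets separately and thresholding the result. We ask whether this remains optimal when the trading times of each asset may depend on future prices. We consider $p$ assets, each observed once in every cell of a grid of mesh $1/n$. The prices have bounded characteristics and jumps of activity below one, the noise is independent and sub-Gaussian, and the rows of the integrated volatility matrix satisfy $\sum_j|\Gamma_{ij}|^\delta\le s$. Under growth conditions on $(n,p,s)$, we determine the minimax rates in the spectral and maximum row-sum norms. They are given as functions of the noise level and of the look-ahead horizon of the times, for all horizons outside a logarithmic window below $1/n$. Without noise and with unrestricted times, the spectral rate is $s\{\log p/(ns)\}^{(1-\delta)/(4-\delta)}$. In the same setting no pairwise estimator improves on $s(\log p/n)^{(1-\delta)/4}$, which is also the row-sum rate. With noise of fixed size, all three rates equal the classical $s(n^{-1/4}\sqrt{\log p})^{1-\delta}$.

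**Keywords:** high-frequency data; asynchronous trading; anticipating times; minimax rate; threshold; large integrated volatility matrix

**MSC:** 62C20; 62H12; 62M09; 60G44

## 1. Introduction

Transaction records now make it possible to measure the daily covariation of hundreds of assets. These records contain micro-structural noise and jumps, and every asset trades on its own clock. The clocks are set by traders, some of whom learn of a price movement slightly before it occurs.

For independent observations, Reference [2] regularized a sparse covariance matrix by thresholding. Reference [3] proved that this is minimax optimal, with the same rate in the spectral and row-sum norms. Reference [4] brought thresholding to noisy high-frequency data. For continuous prices observed synchronously with noise, Reference [5] obtained the minimax rate $s(n^{-1/4}\sqrt{\log p})^{1-\delta}$, again by thresholding. Asynchronous data were studied in [6]. Reference [7] allowed heavy tails and finitely many jumps, with times independent of the prices. Guo, Li and Tang [1] proposed a doubly thresholded two-scale estimator for noise, finite-variation jumps and asynchronous times, and stated the entrywise rate $n^{-1/6}$.

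However, the only conditions that [1] states for the times concern their number and spacing. The literature on endogenous sampling allows dependence on the prices, but works with stopping times [8–10]. This restriction matters: along suitable anticipating partitions, the quadratic variation of Brownian motion can be any increasing process [11]. What can be learned about a large volatility matrix from a spacing condition alone, and is thresholding still the right method?

This paper answers the question for bounded characteristics, jumps of activity below one and independent sub-Gaussian noise. The times may look ahead by an amount $\ell\in[0,\infty]$, as in the foresight model of [12]. Under the restrictions on $(n,p,s,\ell)$ in Assumption 5, we prove matching upper and lower bounds in both norms. At a fixed noise level, the rate of [5] survives jumps and arbitrary anticipation. Without noise and with unrestricted times, the two norms have different rates. Every estimator that computes entry $(i,j)$ from assets $i$ and $j$ alone then loses, in the spectral norm, a factor $s^{1/4}$ when $\delta=0$ and a power of $n/\log p$ when $\delta>0$. This covers every choice of entrywise threshold.

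The estimators are built in three steps. First, we average prices over blocks and apply the first-order correction of [13], in the spirit of [14,15]. Second, we clip the averaged returns, following the truncation idea of [16]. Finally, we either threshold or project onto the sparse matrices in a norm suited to the errors that anticipation creates.

For the lower bounds, we construct trading times under which one price path appears to be a nearby path. The tools are the taboo process [17], Artstein's selection theorem [18], and a prior of the type used in [3]. A small mean-reverting perturbation that moves a covariation by the square root of its size also appears, for a different problem, in [19].

Section 2 describes the model, and Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Methodology

### 2.1. Price Model

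On a space with filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions, the log prices of $p\ge3$ assets are

$$X(t)=X(0)+\int_0^t\mu(v)\,dv+M(t)+\sum_{v\le t}\Delta X(v),\qquad M(t)=\int_0^t\sigma(v)^TdB(v).\tag{1}$$

Here $B$ is a standard Brownian motion, $\mu$ and $\sigma$ are predictable, and the jump measure has compensator $dt\,F_t(dz)$. Put $\Sigma=\sigma^T\sigma$. The target is $\Gamma=\int_0^1\Sigma(t)\,dt$. We write $\|\cdot\|_2$ for the spectral norm and use the convention $0^0=0$.

**Assumption 1.** For fixed $L\ge2$ and $\beta\in[0,1)$, almost surely and for all $i$ and $t$,

$$|\mu_i(t)|\le L,\qquad\|\Sigma(t)\|_2\le L,\qquad\int(|z_i|^\beta\wedge1)\,F_t(dz)\le L.$$

### 2.2. Observed Data

Let $I_r=((r-1)/n,r/n]$. We observe the pairs $(\tau_{ir},Y_{ir})$, where

$$Y_{ir}=X_i(\tau_{ir})+\epsilon_{ir},\qquad i=1,\dots,p,\quad r=1,\dots,n.\tag{2}$$

**Assumption 2.** For a given $\ell\in[0,\infty]$, each $\tau_{ir}$ lies in $I_r$, and $\tau_{ir}+\ell$ is a stopping time.

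**Assumption 3.** The $\epsilon_{ir}$ are mutually independent, and independent of the $\sigma$-field generated by $\mathcal F_\infty$ and the times. For a given $\eta\in[0,1]$, we have $Ee^{v\epsilon_{ir}}\le e^{v^2\eta^2/2}$ for all real $v$.

**Remark 1.** The case $\ell=0$ is sampling at stopping times. When $\ell=\infty$, only the spacing condition remains. If an asset trades several times in a cell, one keeps the first trade.

The look-ahead enters the results through

$$a^2=\ell\log\Big(1+\frac1{n\ell}\Big),\tag{3}$$

with $a=0$ when $\ell=0$ and $a^2=1/n$ when $\ell=\infty$.

## 3. The Estimators of the Large Volatility Matrix

Write $x=\log p$, and fix a tuning parameter $\rho>0$. Let

$$K=\lceil n\rho^2/x\rceil,\qquad h=K/n,\qquad N=\lfloor n/K\rfloor,\qquad u=\sqrt h\,\rho^{-(1-\beta)/(2-\beta)}.\tag{4}$$

Let $\bar Y_{ib}$ be the average of $Y_{ir}$ over block $b$, that is, over $(b-1)K<r\le bK$. For $2\le b\le N-2$, define

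$$U_{ib}=\bar Y_{i,b+1}-\bar Y_{ib},\qquad V_{ib}=\bar Y_{i,b+2}-\bar Y_{i,b-1}.$$

With $\psi(z)=(z\wedge u)\vee(-u)$, the preliminary estimator $\tilde\Gamma$ is the symmetric part of

$$\Big(\sum_{b=2}^{N-2}\psi(U_{ib})\psi(V_{jb})\Big)_{1\le i,j\le p}.\tag{5}$$

**Assumption 4.** Sparsity condition: for a fixed $\delta\in[0,1)$ and a given $s\ge9$, $\Gamma$ belongs almost surely to

$$\mathcal G=\Big\{G=G^T:\ \max_i\sum_j|G_{ij}|^\delta\le s\Big\}.$$

The threshold estimator is $\hat\Gamma^{\rm th}_{ij}=\tilde\Gamma_{ij}1\{|\tilde\Gamma_{ij}|>\omega\}$.

For a set $\mathcal S$ of matrix positions, let $A_{\mathcal S}$ be $A$ with the entries outside $\mathcal S$ set to zero. Let $\|A\|_{(k)}$ be the maximum of $\|A_{\mathcal S}\|_2$ over all $\mathcal S$ with at most $k$ positions in each row and column. The projection estimator is a measurable choice of

$$\hat\Gamma^{\rm pr}\in\arg\min_{G\in\mathcal G}\|\tilde\Gamma-G\|_{(k)}.\tag{6}$$

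**Remark 2.** We call an estimator *pairwise* if its $(i,j)$ entry is a function of the data of assets $i$ and $j$ only. The function may depend on $i$, $j$ and all parameters of the problem. Thus $\hat\Gamma^{\rm th}$ is pairwise, whereas $\hat\Gamma^{\rm pr}$ uses all assets jointly.

## 4. Asymptotic Properties

Let $\|A\|_\infty=\max_i\sum_j|A_{ij}|$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. Note that $\|A\|_{(1)}=\|A\|_{\max}$ and $\|A\|_{(k)}\le k\|A\|_{\max}$. Positive constants $c,C$ depend only on $L,\beta,\delta$. Define

$$\rho_0=\sqrt{\frac xn}+\sqrt x\Big(\frac{\eta^2}n\Big)^{1/4},\qquad\rho_\infty=\rho_0+(a^2x)^{1/4},\qquad\rho_2=\rho_0+\Big(\frac{a^2x}s\Big)^{1/(4-\delta)}.\tag{7}$$

Whenever $\rho_\infty\le1$, we have $\rho_0\le\rho_2\le\rho_\infty$.

**Theorem 1.** *Under Assumptions 1–3, let $\rho_0\le\rho\le1/4$ and $\varepsilon_k=k\rho+a\sqrt{kx}/\rho$. There is a constant $C_1$ such that, with probability at least $1-1/p$,*

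$$\|\tilde\Gamma-\Gamma\|_{(k)}\le C_1\varepsilon_k\quad\text{for every integer }k\ge1\text{ with }\varepsilon_k\le1.$$

**Theorem 2.** *Under Assumptions 1–4, suppose that $s\rho_\infty^{1-\delta}\le1/6$. Each of the following holds with probability at least $1-1/p$.*

*(a) If $\rho=\rho_\infty$ and $\omega=4C_1\rho$, then $\|\hat\Gamma^{\rm th}-\Gamma\|_2\le\|\hat\Gamma^{\rm th}-\Gamma\|_\infty\le Cs\rho_\infty^{1-\delta}$.*

*(b) If $\rho=\rho_2$ and $k=\lceil2s\rho^{-\delta}\rceil$, then $\|\hat\Gamma^{\rm pr}-\Gamma\|_2\le Cs\rho_2^{1-\delta}$.*

For the lower bounds, $n,p\to\infty$, and $s,\eta,\ell$ may vary with $n$. Let $\mathcal P$ be the class of models satisfying Assumptions 1–4.

**Assumption 5.**

(i) $s\rho_\infty^{1-\delta}\log(np)\to0$.

(ii) $s\rho_2^{-\delta}\le p^{1/8}$.

(iii) Either $\ell\ge1/n$ or $\ell\le1/\{n\log^2(np)\}$.

For example, (i) and (ii) hold for large $n$ if $s$ is fixed and $p=n^4$.

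**Theorem 3.** *Under Assumption 5, for $d\in\{2,\infty\}$ and all large $n$, every estimator $\hat\Gamma$ satisfies*

$$\sup_{P\in\mathcal P}P\big(\|\hat\Gamma-\Gamma\|_d\ge cs\rho_d^{1-\delta}\big)\ge1/10.$$

**Theorem 4.** *Under Assumption 5, for all large $n$, every pairwise estimator $\hat\Gamma$ satisfies*

$$\sup_{P\in\mathcal P}P\big(\|\hat\Gamma-\Gamma\|_2\ge cs\rho_\infty^{1-\delta}\big)\ge1/10.$$

The proofs of both lower bounds use only Brownian prices with constant covariance.

**Remark 3.** Under Assumption 5, the theorems give the following optimal rates.

| Setting | Spectral norm | Row-sum norm; also spectral norm for pairwise estimators |
|---|---|---|
| $\eta\asymp1$ | $s(n^{-1/4}\sqrt{\log p})^{1-\delta}$ | the same |
| $\eta=0,\ \ell=0$ | $s(\log p/n)^{(1-\delta)/2}$ | the same |
| $\eta=0,\ \ell\ge1/n$ | $s\{\log p/(ns)\}^{(1-\delta)/(4-\delta)}$ | $s(\log p/n)^{(1-\delta)/4}$ |

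If $\eta=0$ and $\log p\asymp\log n$, the row-sum rate agrees with the stopping-time rate exactly when $\ell=O(n^{-2})$. A look-ahead far shorter than the time between trades is therefore enough to slow it.

**Remark 4.** The clock of asset $i$ can distort its estimated covariances with $k$ other assets by a vector of Euclidean length of order $a/\sqrt h$. A pairwise estimator must allow for all of this distortion in each entry. The norm in (6) uses the fact that the entries share it.

## 5. Proofs

Lemmas 1 and 2, which are used for the lower bounds, are proved at the end of this section.

**Proof of Theorem 1.** The time $T_{ir}=(\tau_{ir}+\ell)\wedge(r/n)$ is a stopping time in $I_r$, and $0\le T_{ir}-\tau_{ir}\le\ell$. Write $Y_{ir}-X_i(0)=Y^0_{ir}+Y^1_{ir}+Y^2_{ir}$, where

$$Y^0_{ir}=M_i(T_{ir})+\epsilon_{ir},\qquad Y^1_{ir}=M_i(\tau_{ir})-M_i(T_{ir})+\int_0^{\tau_{ir}}\mu_i\,dt,\qquad Y^2_{ir}=\sum_{t\le\tau_{ir}}\Delta X_i(t).$$

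Split $U$ and $V$ in the same way. From (4) and $\rho_0\le\rho\le1/4$,

$$\rho^2\le hx\le2\rho^2,\quad\eta^2/K\le h,\quad x\le n,\quad u\le1,\quad u^{2-\beta}+u^2x\le4\rho.\tag{8}$$

We use at most $3p^2+2p$ deviation bounds. For large enough constants, each fails with probability at most $p^{-5}$.

*Step 1: jumps.* Whatever the times, $|U^2_{ib}|$ and $|V^2_{ib}|$ are bounded by the sum of $|\Delta X_i|$ over $((b-2)h,(b+2)h]$. The function $\psi$ is 1-Lipschitz and bounded by $u$. Deleting $Y^2$ therefore changes entry $(i,j)$ of (5) by at most $Cu^2(Z_i+Z_j)$, where

$$Z_i=\sum_{t\le1}\big(|\Delta X_i(t)|/u\big)\wedge1.$$

The compensator of $Z_i$ is at most $Lu^{-\beta}$, so the exponential supermartingale gives $Ee^{Z_i}\le\exp(2Lu^{-\beta})$. Hence $Z_i\le C(u^{-\beta}+x)$ with the required probability. By (8), the change in each entry is at most $C\rho$.

*Step 2: anticipation and drift.* Suppose $\ell>0$, and put $\ell'=\ell\wedge n^{-1}$ and $m=\lceil1/(n\ell')\rceil$. Let $o_{ir}$ be the largest absolute increment of $M_i$ over a subinterval of $\bar I_r$ of length at most $\ell'$. Cut $\bar I_r$ into $m$ intervals of length $\ell'$, the last possibly shorter. The exponential maximal inequality on each of them gives

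$$E\big[\exp\{o_{ir}^2/(C\ell')\}\mid\mathcal F_{(r-1)/n}\big]\le2m.$$

Apply Jensen's inequality with the power $1/\log(3m)$, and use $\ell'\log(3m)\le Ca^2$. The result is

$$E\big[\exp\{o_{ir}^2/(Ca^2)\}\mid\mathcal F_{(r-1)/n}\big]\le e.$$

Iteration and Markov's inequality yield $\sum_ro_{ir}^2\le Ca^2(n+x)\le Ca^2n$ with the required probability.

Now $|M_i(\tau_{ir})-M_i(T_{ir})|\le o_{ir}$, and the drift contributes at most $Ch$ to each averaged return. The square of an average is at most the average of the squares, so

$$\sum_b\{(U^1_{ib})^2+(V^1_{ib})^2\}\le C(a^2/h+h)\le Cw^2,\qquad w=\rho+a\sqrt x/\rho.\tag{9}$$

When $\ell=0$ only the drift is present, and (9) still holds.

*Step 3: the stopping-time part.* Let $G_{ib}(t)$ be the average of $1\{t\le T_{ir}\}$ over block $b$. It is predictable, equals one for $t\le(b-1)h$, and vanishes for $t>bh$. With $g_{ib}=G_{i,b+1}-G_{ib}$ and $g'_{jb}=G_{j,b+2}-G_{j,b-1}$,

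$$U^0_{ib}=\int g_{ib}\,dM_i+\bar\epsilon_{i,b+1}-\bar\epsilon_{ib},\qquad V^0_{jb}=\int g'_{jb}\,dM_j+\bar\epsilon_{j,b+2}-\bar\epsilon_{j,b-1}.$$

Both weights lie in $[0,1]$, and $g'_{jb}=1$ wherever $g_{ib}\ne0$.

Let $\mathcal H_b$ be generated by $\mathcal F_{(b-2)h}$ and the noise in blocks up to $b-2$. The two returns are $\mathcal H_{b+4}$-measurable. Given $\mathcal H_b$, they are sub-Gaussian with variance parameter $Ch$. They use disjoint blocks of noise, so

$$E\Big[U^0_{ib}V^0_{jb}-\int g_{ib}\Sigma_{ij}\,dt\ \Big|\ \mathcal H_b\Big]=0.$$

The sum $\sum_bg_{ib}$ lies in $[0,1]$ and equals one on $[0,1]$ outside a set of length $5h$. The conditional covariance matrices of $(U^0_{ib})_i$ and $(V^0_{ib})_i$ have spectral norm at most $Ch$, by Assumptions 1 and 3. Clipping changes the conditional mean of any product of two such returns by at most $Che^{-cu^2/h}\le Ch\rho$.

Let $\mathbf U=(\psi(U^0_{ib}))_{i,b}$ and $\mathbf V=(\psi(V^0_{ib}))_{i,b}$. Apply Bernstein's inequality for conditionally sub-exponential martingale differences to each residue class of $b$ modulo 4. The deviations are at most $Ch(\sqrt{Nx}+x)\le C\rho$. Thus

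$$\|\mathbf U\mathbf V^T-\Gamma\|_{\max}\le C\rho.\tag{10}$$

Likewise, $\mathbf U\mathbf U^T$ and $\mathbf V\mathbf V^T$ are entrywise within $C\rho$ of matrices of spectral norm at most $C$. Since $k\rho\le1$, their principal submatrices of size at most $k$ have bounded norm. For the submatrices with rows in $J$, this means

$$\|\mathbf U_J\|_2+\|\mathbf V_J\|_2\le C\qquad\text{whenever }|J|\le k.\tag{11}$$

*Step 4: conclusion.* After deleting $Y^2$, matrix (5) equals $(\mathbf U+\mathbf R)(\mathbf V+\mathbf R')^T$. By (9), every row of $\mathbf R$ and $\mathbf R'$ has Euclidean norm at most $Cw$.

Let $\mathcal S$ have at most $k$ positions per row and column, and let $J_i$ be its $i$th row. By (11), row $i$ of $(\mathbf R\mathbf V^T)_{\mathcal S}$ has norm at most $Cw$. Hence, for $z\in\mathbb R^p$,

$$|(\mathbf R\mathbf V^T)_{\mathcal S}\,z|^2\le Cw^2\sum_i\sum_{j\in J_i}z_j^2\le Ckw^2|z|^2.$$

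Transposition gives the same bound for $\mathbf U\mathbf R'^T$. Also $\|\mathbf R\mathbf R'^T\|_{\max}\le Cw^2$. Together with Step 1 and (10), this yields

$$\|\tilde\Gamma-\Gamma\|_{(k)}\le C(k\rho+\sqrt k\,w+kw^2)\le C_1\varepsilon_k,$$

because $\sqrt k\,w\le\varepsilon_k\le1$. $\square$

**Proof of Theorem 2.** We work on the event of Theorem 1.

(a) Here $\varepsilon_1\le2\rho$, so $\|\tilde\Gamma-\Gamma\|_{\max}\le\omega/2$. Whether or not an entry is kept,

$$|\hat\Gamma^{\rm th}_{ij}-\Gamma_{ij}|\le|\Gamma_{ij}|\wedge(3\omega/2)\le|\Gamma_{ij}|^\delta(3\omega/2)^{1-\delta}.$$

Summing over $j$ bounds the row-sum norm, which dominates the spectral norm of a symmetric matrix.

(b) Here $a^2x\le s\rho^{4-\delta}\le k\rho^4$, so $\varepsilon_k\le2k\rho\le6s\rho^{1-\delta}\le1$. The symmetric matrix $D=\hat\Gamma^{\rm pr}-\Gamma$ satisfies $\|D\|_{(k)}\le4C_1k\rho$ and $\sum_j|D_{ij}|^\delta\le2s$. At most $k$ entries in each row or column exceed $\rho$ in absolute value. The remaining entries have absolute row sums at most $2s\rho^{1-\delta}$. Therefore $\|D\|_2\le4C_1k\rho+2s\rho^{1-\delta}$. $\square$

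**Proof of Theorem 3.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We use three standard facts.

- For probability laws $P,P^*$ and an event $\mathcal E$,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\,\|\,P^*)+\log2}{\log(1/P^*(\mathcal E))}.\tag{12}$$
- If $W$ is a standard Brownian motion and $\theta$ is adapted, the law of $W+\int\theta\,dt$ has Kullback–Leibler divergence at most $\frac12E\|\theta\|^2$ from Wiener measure ([20], Proposition 1).
- For deterministic drifts $\theta,\theta'$, the product of the two likelihood ratios has Wiener expectation $e^{\langle\theta,\theta'\rangle}$.

For $\rho$ equal to $\rho_2$ or $\rho_\infty$, and a small constant $c_1\in(0,1)$, we now set

$$\kappa=c_1\rho,\qquad k=\lfloor s\rho^{-\delta}/9\rfloor,\qquad N=\lceil x/\rho^2\rceil,\qquad m=\lfloor p/2\rfloor.$$

By Assumption 5,

$$1\le k\le p^{1/8},\quad k\kappa\asymp s\rho^{1-\delta},\quad k\kappa\log(np)\to0,\quad N\kappa^2\le2c_1^2x,\quad Nk^2\kappa^4\to0.\tag{13}$$

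We apply Lemma 1 with $\vartheta=3k\kappa$, and only when $\rho_\infty>2\rho_0$. In that case $a^2\ge n^{-2}$. Since $a^2\le\sqrt{\ell/n}$, the hypothesis $\ell\ge n^{-3}$ of that lemma holds. Let $\Theta$ be the functional of Lemma 2 for this $N$. An asset left unused below is an independent standard Brownian motion.

*Step 1: a family of matrices.* In Steps 1–4, take $\rho=\rho_2$. Consider sequences $\mathbf S=(S_1,\dots,S_m)$ of subsets of $\{1,\dots,m\}$, each empty or of size $k$. Put $A_{ji}=\kappa1\{i\in S_j\}$. Call $\mathbf S$ admissible if each point belongs to at most $8k$ of the sets and $|S_j\cap S_{j'}|\le1$ for $j\ne j'$.

For admissible $\mathbf S$, we have $\|A\|_2\le3k\kappa$, and each row of $AA^T$ has squared norm at most $(k^2+8k^2)\kappa^4$. The same row bound holds for $H=(I-AA^T)^{1/2}-I$, since $|\sqrt{1-v}-1|\le v$ on $[0,1]$. With independent standard $m$-dimensional Brownian motions $W,W^*$, let

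$$X=(W,\ W^*+AW+HW^*),\qquad\Gamma=\begin{pmatrix}I&A^T\\A&I\end{pmatrix}.$$

For large $n$ Assumption 1 holds. Assumption 4 holds because $1+8k\kappa^\delta\le s$.

*Step 2: reduction to independent rows.* We choose the sampling so that, up to $o(1)$ in total variation, the data are a fixed randomization of an object $(W,y_1,\dots,y_m)$ with law $Q_{\mathbf S}$. We also define a comparison law $Q^*_{\mathbf S}$ for every $\mathbf S$. Under it, $W$ is again standard, and given $W$ the $y_j$ are independent with laws $q_{S_j}$ that depend on $W$. These laws will satisfy

$$E\int\frac{dq_S}{dq_\emptyset}\frac{dq_{S'}}{dq_\emptyset}\,dq_\emptyset\le\exp\big(CN\kappa^2|S\cap S'|+CNk^2\kappa^4\big),\tag{14}$$

$$\mathrm{KL}(Q_{\mathbf S}\,\|\,Q^*_{\mathbf S})\le CmNk^2\kappa^4=o(m)\qquad\text{for admissible }\mathbf S.\tag{15}$$

Suppose first that $\rho_2>2\rho_0$. Then $a^2x\ge s(\rho_2/2)^{4-\delta}\ge k\rho_2^4/2$. Let $H_j$ be row $j$ of $H$, and put

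$$\theta_S=\sqrt k\,\kappa\,\Theta\Big(k^{-1/2}\sum_{i\in S}W_i\Big),\qquad\theta^*_j=|H_j|\,\Theta\big(H_jW^*/|H_j|\big),$$

with value zero if $S=\emptyset$ or $H_j=0$, respectively. Define $y_j=W^*_j+\int(\theta_{S_j}+\theta_j^*)\,dt$. By Lemma 2, for large $n$ and small $c_1$,

$$\sup_t|X_{m+j}(t)-y_j(t)|\le4N^{-1/2}(\sqrt k\,\kappa+3k\kappa^2)\le12c_1a\le c_0a.$$

Lemma 1, applied to the process $(W,y)$, supplies the times. The law $Q^*_{\mathbf S}$ is obtained by omitting every $\theta_j^*$. Inequality (14) follows from the third fact and (17), with $v=k\kappa^2$ and $\gamma=|S\cap S'|/k$. Inequality (15) follows from the second fact, conditionally on $W$, because $E\|\theta_j^*\|^2\le CNk^2\kappa^4$.

Suppose instead that $\rho_2\le2\rho_0$. Take $\tau_{ir}=r/n$ and $\mathcal N(0,\eta^2)$ noise, and let $y_j$ be the observed vector of asset $m+j$. Define $Q^*_{\mathbf S}$ by omitting $HW^*$. The matrix $((r\wedge r')/n)_{r,r'\le n}$ has eigenvalues

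$$\lambda_r=\Big\{4n\sin^2\frac{(2r-1)\pi}{4n+2}\Big\}^{-1}\le\frac{3n}{r^2}.$$

The weights $w_r=\lambda_r/(\lambda_r+\eta^2)\le1$ therefore satisfy $\sum_rw_r\le C\min(n,\sqrt n/\eta)\le CN$.

In the eigenbasis, the integral in (14) equals $\exp(k\kappa^2\sum_rw_rg_rg'_r)$. Here the $(g_r,g'_r)$ are independent pairs of standard normal variables with correlation $|S\cap S'|/k$. Since $k\kappa^2\to0$, (14) follows. Given $W$, the Gaussian divergence in (15) is at most $\sum_rw_r^2\sum_{j,j'}(AA^T)_{jj'}^2$, which proves (15).

*Step 3: the rows cannot be classified.* Under the prior $\Pi^*$, let the $S_j$ be independent, each empty with probability $1/2$ and otherwise a uniform $k$-set. Put $\xi_j=1\{S_j\ne\emptyset\}$, and let $\bar q$ be the average of $q_S$ over $k$-sets.

The moment generating function of the overlap of two independent uniform $k$-sets is bounded by that of $\mathrm{Bin}(k,k/m)$. For small $c_1$, (13) and (14) thus give

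$$E\chi^2(\bar q\,\|\,q_\emptyset)\le e^{o(1)}(1+kp^{1/4}/m)^k-1\to0.$$

The $W$-measurable event $\mathcal E_0=\{\mathrm{TV}(\bar q,q_\emptyset)\le1/4\}$ therefore has probability $1-o(1)$.

Let $P^*$ be the joint law under $\Pi^*$ and $Q^*_{\mathbf S}$. Let $R$ be the number of errors of any, possibly randomized, estimator of $\xi$. Given $W$, the pairs $(\xi_j,y_j)$ are independent. On $\mathcal E_0$, the smaller of the two posterior probabilities of $\xi_j$ has conditional mean at least $3/8$. Conditioning first on $(W,y)$ gives

$$E^*[e^{-R}\mid W]\le\{1-\tfrac38(1-e^{-1})\}^m\le e^{-m/4}\quad\text{on }\mathcal E_0.$$

Consequently,

$$P^*(\mathcal E_0,\ R\le m/8)\le e^{-m/8}.\tag{16}$$

*Step 4: enforcing admissibility.* Define a prior $\Pi$ by drawing the sets successively as under $\Pi^*$, and replacing a new set by $\emptyset$ whenever it would violate admissibility. Let $b_j$ be the conditional probability of replacement at step $j$. The conditional law of $S_j$ has density at most $1+2b_j$ relative to its law under $\Pi^*$. A union bound gives

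$$2Eb_j\le k\,P\{\mathrm{Bin}(m,k/m)\ge8k\}+m(k^2/m)^2\le k(e/8)^{8k}+o(1)\le10^{-3}+o(1).$$

Let $P$ be the joint law under $\Pi$ and $Q_{\mathbf S}$. The chain rule and (15) give $\mathrm{KL}(P\,\|\,P^*)\le(10^{-3}+o(1))m$. By (12) and (16), $P(R\le m/8)\le0.008+o(1)$.

Given $\hat\Gamma$, let $\hat A$ be its block corresponding to $A$, and put $\hat\xi_j=1\{(\hat A\mathbf1)_j>k\kappa/2\}$. Since $A\mathbf1=k\kappa\xi$,

$$Rk^2\kappa^2/4\le|(\hat A-A)\mathbf1|^2\le m\|\hat\Gamma-\Gamma\|_d^2,\qquad d=2,\infty.$$

An error of at most $k\kappa/6$ would force $R\le m/9$. This proves the lower bound $cs\rho_2^{1-\delta}$ in both norms. It settles $d=2$, and also $d=\infty$ when $\rho_\infty\le2\rho_0$.

*Step 5: the row-sum norm when $\rho_\infty>2\rho_0$.* Take $\rho=\rho_\infty$. Then $\rho^2\le4a\sqrt x$, so $4\kappa N^{-1/2}\le16c_1a\le c_0a$. For a uniform $k$-set $S\subset\{2,\dots,p\}$ and a standard $p$-dimensional Brownian motion $W$, let

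$$X_j=W_j+\kappa1\{j\in S\}W_1,\qquad y_j=W_j+\kappa1\{j\in S\}\int\Theta(W_1)\,dt.$$

Here $\|\Gamma-I\|_2\le3k\kappa$ and $\sum_j|\Gamma_{ij}|^\delta\le2+k\kappa^\delta\le s$. Lemma 1 makes the data a fixed randomization of $y$, up to $o(1)$. Given $S$, the divergence of the law of $y$ from Wiener measure is at most $CkN\kappa^2\le Cc_1^2kx$.

If the data were independent of $S$, any estimator $\hat S$ would satisfy, for large $p$,

$$P(|\hat S\triangle S|\le k/2)\le2^k\Big(\frac{3k}{2(p-1)}\Big)^{k/2}\le p^{-k/4}.$$

Indeed, the event requires $|\hat S|\le3k/2$ and $|\hat S\cap S|\ge k/2$. By (12), its actual probability is at most $1/2$ when $c_1$ is small and $n$ is large. Finally, $\hat S=\{j\ge2:\hat\Gamma_{1j}>\kappa/2\}$ satisfies $|\hat S\triangle S|\,\kappa/2\le\|\hat\Gamma-\Gamma\|_\infty$. $\square$

**Proof of Theorem 4.** If $\rho_\infty\le2\rho_0$, Theorem 3 applies. Otherwise keep the parameters of Step 5. Below, $i$ ranges over $\{1,\dots,m\}$ and $j$ over $\{m+1,\dots,2m\}$. We use Lemma 1, with one common kernel $\mathsf K$, for two families of models.

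- In model $F_i$ the assets are independent, with $X_j=\sqrt{1-\kappa^2}\,W_j$ for all $j$ and unit variances otherwise. Every asset $j$ imitates a correlation with asset $i$ through
$$y_j=X_j+\kappa\Big(W_i-\int\Theta(W_i)\,dt\Big).$$
The other coordinates of $y$ equal those of $X$.
- In model $G_{S,T}$, $S$ is a $k$-set of indices $i$ and $T$ is a $k$-set of indices $j$. The covariance is $\Gamma=I+\kappa(\mathbf1_S\mathbf1_T^T+\mathbf1_T\mathbf1_S^T)$, and $y=X$.

At a cost of $o(1)$ in probability, we may assume that the data are generated exactly by $\mathsf K$. Suppose that $P(\|\hat\Gamma-\Gamma\|_2>k\kappa/4)\le0.11$ in all these models.

Let $\zeta_i$ consist of the path $y_i$ and the data of asset $i$. Its law is the same in every model. Under $F_i$ and given $\zeta_i$, the events $\{\hat\Gamma_{ij}>\kappa/2\}$ are independent over $j$, because the estimator is pairwise. Call their conditional probabilities $f_{ij}(\zeta_i)$, and let

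$$\mathcal A_i=\Big\{\sum_jf_{ij}(\zeta_i)\le8k^2\Big\}.$$

Outside $\mathcal A_i$, Chebyshev's inequality shows that at least $4k^2$ of these events occur with conditional probability at least $1/2$. Row $i$ of the error then has Euclidean norm at least $k\kappa$. Hence $P(\mathcal A_i^c)\le0.22$.

Now take $i\in S$ and $j\in T$. Given $\zeta_i$, the laws of $y_j$ under $G_{S,T}$ and $F_i$ differ only by the drift $\kappa\Theta(y_i)$. By (17) with $\gamma=1$, their likelihood ratio has second moment

$$E\exp\{\kappa^2\|\Theta(y_i)\|^2/(1-\kappa^2)\}\le e^{CN\kappa^2}\le p^{1/8}$$

for small $c_1$. The Cauchy–Schwarz inequality gives

$$P_{G_{S,T}}(\mathcal A_i,\ \hat\Gamma_{ij}>\kappa/2)\le\big(p^{1/8}E[f_{ij}1_{\mathcal A_i}]\big)^{1/2}.$$

Choose $S$ and $T$ independently and uniformly. By Jensen's inequality, the expected number of pairs in $S\times T$ for which this event occurs is at most

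$$k^2(8k^2p^{1/8}/m)^{1/2}=O(p^{-1/16}).$$

By Markov's inequality, $S'=\{i\in S:\mathcal A_i\text{ occurs}\}$ has at least $k/2$ elements with probability at least $0.56$. Thus, with probability at least $0.56-o(1)$, we have both $|S'|\ge k/2$ and $\Gamma_{ij}-\hat\Gamma_{ij}\ge\kappa/2$ throughout $S'\times T$. This forces $\|\hat\Gamma-\Gamma\|_2\ge k\kappa/\sqrt8$, a contradiction. $\square$

**Lemma 1.** *Let $n,p\to\infty$, let $\ell\ge n^{-3}$ satisfy Assumption 5(iii), and let $\vartheta>0$ satisfy $\vartheta\log(np)\to0$. There are an absolute constant $c_0>0$ and a Markov kernel $\mathsf K$ from scalar paths to single-asset data sets, depending only on $(n,\ell,\vartheta)$, with the following property.*

*Let $X$ be a Brownian motion with covariance $\Gamma$, where $\|\Gamma-I\|_2\le\vartheta$. Let $y$ be continuous and adapted to the filtration of $X$, with $|y_i(t)-X_i(t)|\le c_0a$ for all $i$ and $t\le1$. Then a Brownian motion with covariance $\Gamma$ can be sampled without noise, at times satisfying Assumption 2, so that the law of the data is within $o(1)$ in total variation of the law obtained by applying $\mathsf K$ independently to $y_1,\dots,y_p$. The error is uniform in $\Gamma$ and $y$.*

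**Proof of Lemma 1.** Divide each cell into $m$ slots of length $\Delta=1/(nm)$, where $m$ and a tolerance $\alpha$ are given by

$$m=2,\ \ \alpha=\tfrac1{20}\quad\text{if }\ell\ge1/n;\qquad m=\lceil2/(n\ell)\rceil,\ \ \alpha=\tfrac12\sqrt{\log m}\quad\text{otherwise}.$$

In both cases $\alpha\sqrt\Delta\ge ca$ for an absolute constant $c$.

Realize $X=\sqrt{1-\vartheta}\,B+B'$, where $B$ is standard and $B'$ is an independent Brownian motion with covariance $\Gamma-(1-\vartheta)I$. Let $\tilde X$ agree with $X$ at the slot endpoints, and fill in the slots with fresh independent Brownian bridges of covariance $\Gamma$. Then $\tilde X$ has the law of $X$, and we compute $y$ from $\tilde X$. The filtration is generated by $(B,B')$, with the fresh bridges and a supply of independent uniform variables placed in $\mathcal F_0$. The price $X$ is a Brownian motion in this filtration.

Let $t_q$ be the midpoint of slot $q$, and let a bar denote the average over its two endpoints. Put $v=\frac12\sqrt{(1-\vartheta)\Delta}$ and

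$$Z_{iq}=\frac{X_i(t_q)-\bar y_{iq}}v,\qquad d_{iq}=\frac{\bar X_{iq}-\bar y_{iq}+B_i'(t_q)-\bar B'_{iq}}v.$$

Both are known at the end of slot $q$. Let $\mathcal C$ be generated by $B'$, the values of $B$ at the slot endpoints, and the fresh bridges. Then $y$ is $\mathcal C$-measurable, and given $\mathcal C$ the $Z_{iq}$ are independent $\mathcal N(d_{iq},1)$ variables.

For small $c_0$, we have $|\bar X_{iq}-\bar y_{iq}|/v\le\alpha/2$. The rest of $d_{iq}$ is centered normal with variance $O(\vartheta)$. There are at most $3pn^3$ pairs $(i,q)$. Hence the $\mathcal C$-measurable event $\Omega_0=\{\max|d_{iq}|\le\alpha\}$ has probability $1-o(1)$.

We now select one slot for each asset and cell, and observe the price at its midpoint.

*Short look-ahead.* Inspect the slots of the cell in order. With $\varphi$ the standard normal density, accept slot $q$ with probability

$$1\wedge\frac{1\{|Z_{iq}|\le1/2\}}{\sqrt m\,\varphi(Z_{iq}-d_{iq})}.$$

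Select the first accepted slot, or the last slot if none is accepted. Then $\tau_{ir}+\Delta/2$ is a stopping time, and $\Delta\le\ell$.

On $\Omega_0$ the cap at one is inactive for large $m$, since $\varphi(\alpha+1/2)=m^{-1/8+o(1)}$. Given $\mathcal C$, the slots are then accepted independently with probability $m^{-1/2}$, and an accepted $Z_{iq}$ is uniform on $[-1/2,1/2]$. As $m\ge2\log^2(np)$, the probability that some cell has no accepted slot is at most $npe^{-\sqrt m}\to0$.

*Look-ahead $\ell\ge1/n$.* Let $\nu=\mathcal N(0,0.9)$ and $\nu_d=\mathcal N(d,1)$. For $|d|\le1/20$,

$$\sup\frac{d\nu}{d\nu_d}=\frac{e^{5d^2}}{\sqrt{0.9}}\le1.1,\qquad\int\Big(\frac{d\nu_d}{d\nu}\Big)^4d\nu=0.9^{3/2}\sqrt{1.5}\,e^{10d^2}\le1.1.$$

These bounds imply $\nu_d(A)^2\le\nu(A)$ for every Borel set $A$. If $\nu(A)\le1/2$, this follows from Hölder's inequality $\nu_d(A)\le1.1^{1/4}\nu(A)^{3/4}$. If $t=\nu(A^c)<1/2$, it follows from $(1-t/1.1)^2\le1-t$. Consequently, for $|d_1|,|d_2|\le1/20$,

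$$\nu_{d_1}(A_1)\,\nu_{d_2}(A_2)\le\tfrac12\nu(A_1)+\tfrac12\nu(A_2).$$

Artstein's theorem [18] states the following for a nonempty random compact subset $\Xi$ of Euclidean space. If a probability law $\Lambda$ satisfies $P(\Xi\subset F)\le\Lambda(F)$ for all closed $F$, then $\Lambda$ is the law of a randomized selection from $\Xi$.

For a given asset and cell, let $d=(d_1,d_2)$ be the two offsets, conditioned to lie in $[-\alpha,\alpha]^2$. Apply the theorem with

$$\Xi=\{(d,1,Z_1),(d,2,Z_2)\},\qquad\Lambda=\mathrm{Law}(d)\otimes\mathrm{Unif}\{1,2\}\otimes\nu.$$

Its condition holds by integrating the preceding inequality over $d$. We obtain a randomized rule $J$, based on $(d,Z_1,Z_2)$, such that $(J,Z_J)$ has conditional law $\mathrm{Unif}\{1,2\}\otimes\nu$ for almost every $d$. Use this rule, and take $J=1$ if an offset exceeds $\alpha$ in absolute value. The selected time is known at $r/n\le\tau_{ir}+\ell$, so Assumption 2 holds.

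In both cases, up to $o(1)$ in total variation, the pairs consisting of the selected position and value $Z$ are independent of $\mathcal C$ and independent across assets and cells. Their common law does not involve $\Gamma$ or $y$. The observation is $(t_q,\bar y_{iq}+vZ)$, and this defines $\mathsf K$. $\square$

**Lemma 2.** *For every integer $N\ge1$ there is a non-anticipating functional $\Theta$ of a scalar standard Brownian motion $W$ such that*

$$\sup_{t\le1}\Big|W(t)-\int_0^t\Theta(W)\Big|\le4N^{-1/2},\qquad E\|\Theta(W)\|^2\le CN.$$

*Moreover, if $(W,W')$ is a Brownian motion with unit variances and correlation $\gamma\in[0,1]$, then for $0\le v\le c$,*

$$E\exp\{v\langle\Theta(W),\Theta(W')\rangle\}\le\exp\{CN(v\gamma+v^2)\}.\tag{17}$$

*The constants are absolute.*

**Proof of Lemma 2.** Solve $dz=dW-\tan z\,dt$ with $z(0)=0$, up to the exit time from $(-\pi/2,\pi/2)$. By Itô's formula,

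$$(\cos z(t))^{-1/2}\exp\Big(\frac18\int_0^t\tan^2z-\frac t4\Big)$$

is a nonnegative local martingale. Hence $z$ never exits, and $E\exp(\frac18\int_0^1\tan^2z)\le e^{1/4}$.

Define $\phi=\tan z$ on $[0,1]$, $\phi=z(1)$ on $(1,2]$, and $\phi=0$ elsewhere. Then $W(t\wedge1)-\int_0^t\phi$ is bounded by $\pi/2$ and vanishes for $t\ge2$. Let $\phi_b$ be the same functional of the rescaled piece

$$\sqrt N\{W((b-1+\cdot)/N)-W((b-1)/N)\},$$

and set $\Theta(W)(t)=\sqrt N\sum_{b=1}^N\phi_b(Nt-b+1)$. At any time at most two pieces contribute to $W-\int\Theta(W)$, which proves the first bound.

Let $\chi_b$ be the integral of $\Theta(W)\Theta(W')$ over $((b-1)/N,b/N]$. It depends only on pieces $b-1$ and $b$, and $Ee^{c|\chi_b|}\le C$. Taking $W'=W$ proves the second bound.

By pathwise uniqueness $\Theta$ is odd, so $\Theta(W)(t)$ has mean zero. The $q$th Wiener chaos is correlated by the factor $\gamma^q\le\gamma$. Thus, for almost every $t$,

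$$E[\Theta(W)(t)\,\Theta(W')(t)]\le\gamma\,E[\Theta(W)(t)^2].$$

It follows that $E\chi_b\le C\gamma$, and so $Ee^{2v\chi_b}\le\exp\{C(v\gamma+v^2)\}$ for small $v$. The even-indexed $\chi_b$ are independent, as are the odd-indexed ones. The Cauchy–Schwarz inequality applied to the two sums proves (17). $\square$

## 6. Conclusions

Under Assumptions 1–5, we determined the minimax rates for a large sparse volatility matrix observed at asynchronous times that may anticipate prices. At a fixed noise level, a spacing condition alone suffices for the classical rate. Without noise and with unrestricted times, the spectral and row-sum rates separate unless $\delta=0$ and $s$ is bounded. When they separate, no pairwise estimator attains the spectral rate.

Several problems remain. First, the upper bounds hold for every $\ell$, but the lower bounds omit the window $1/\{n\log^2(np)\}<\ell<1/n$. Second, the estimators use the parameters of the class, and we do not have a polynomial-time algorithm for (6). Finally, the bound on $\|\Sigma(t)\|_2$ excludes pervasive factors, for which the corresponding rates remain to be found.
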